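# The Price of Global Convergence in Generative Adversarial Imitation Learning: A Sharp Law for Gradient Explosion

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial imitation learning (GAIL) with a nearly deterministic policy often fails to train, and the usual remedy is to change or clip its reward. We determine what any such remedy can achieve. Let the policy have Gaussian noise of size $\sigma$, let $R$ be the range of its action errors, and let $H$ be the effective horizon. We prove that every convex occupancy-matching objective has one of two defects in some two-state environment. Either it has a spurious local minimum, or its largest gradient exceeds its weakest learning signal by a factor $\exp(\Omega(\sqrt{\log H}\,R/\sigma))$. Standard rewards, clipped or not, have the first defect. The lower bound is tight. We construct a reward that has no spurious stationary point in any finite-state environment, with no regularity assumption on the dynamics, and for which normalized policy gradient converges linearly. For a class of objectives containing all $f$-divergences, the optimal factor is $\exp((\kappa+o(1))R/\sigma)$ with an explicit constant $\kappa$. Finally, starting from a stochastic policy and annealing its noise removes the explosion.

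## 1 Introduction

Imitation learning recovers a policy from demonstrations. GAIL (Ho and Ermon 2016) trains a discriminator to separate the expert's state-action pairs from the imitator's, and uses its output as a reward. Different discriminators and rewards lead to different discrepancies between the two distributions (Fu et al. 2018; Ghasemipour et al. 2019).

The policy may be stochastic (ST-GAIL) or deterministic (DE-GAIL). When all stochastic policies are allowed, convexity of the discrepancy rules out bad local minima (J. Zhang et al. 2020; Guan et al. 2021). DE-GAIL needs far fewer interactions in practice (Kostrikov et al. 2019), but has no such guarantee for general dynamics. Wang et al. (2024) observed that about a third of their DE-GAIL runs fail early and never recover. They modeled the deterministic policy as a Gaussian with vanishing covariance, attributed the failures to gradient explosion, and proposed a reward clipping method called CREDO.

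Is there a reward that makes DE-GAIL both stable and reliable? The size of a gradient cannot settle this, because it can be absorbed into the step size. We therefore compare the largest gradient with the weakest learning signal in the same environment. We show that this ratio must be exponential in $1/\sigma$ for every objective that avoids bad local minima, and we find the exponent.

Our contributions are as follows:

- We prove that every convex occupancy-matching objective has bad local minima or exponential gradient explosion (Theorem 1). Standard and clipped rewards fail from almost every initialization in a simple environment (Proposition 1).
- We give an explicit reward for which DE-GAIL converges globally under arbitrary dynamics (Theorem 2). Its explosion matches the lower bound (Corollary 1).
- We show that annealing the policy noise gives global convergence without exponential explosion (Corollary 2).

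## 2 Evidence of a Trade-off in GAIL

We begin with an informal calculation. Take one decision state and one terminal state. Let $u$ be the error of the mean action in units of $\sigma$, and let $d(u)$ be the discounted fraction of time spent in the decision state. With the reward $\log D-\log(1-D)$ and an optimal discriminator $D$, the imitator minimizes a Kullback–Leibler divergence,
$$
J(u)=d(u)\,u^2/2+O(1).
$$

Suppose that actions beyond some threshold end the episode. As $u$ crosses the threshold, $d(u)$ falls by a constant factor, while $u^2/2$ grows only by a factor $1+O(1/u)$. The imitator then lowers its loss by making its error larger.

If a step with error $u$ costs $\psi(u)$ instead, the loss $d(u)\psi(u)$ increases only where $(\log\psi)'\ge-(\log d)'$. This suggests two conclusions:

- A slowly growing cost lets the imitator profit from leaving the states in which it is wrong.
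- The threshold can be anywhere, so a safe cost must grow exponentially.

A discriminator also sees the state distribution, and it might try to cancel the factor $d(u)$. The next section shows that no convex objective can do this cheaply.

## 3 Gradient Explosion in GAIL: A Landscape View

We first fix notation. We then state the lower bound, the reward that attains it, and a way around it.

### 3.1 Background and Notation

**Markov decision process.** An MDP has a finite state space $\mathcal S$, actions in $\mathbb R^n$, a measurable transition kernel, an initial distribution and a discount $\gamma$. We assume $0.99\le\gamma<1$ and write
$$
H=\frac1{1-\gamma},\qquad N=\gamma H=H-1 .
$$
Following Wang et al. (2024), a policy is $\pi_h(\cdot|s)=\mathcal N(h(s),\sigma^2I)$, and DE-GAIL is the regime $\sigma\to0$. Each mean $h(s)$ ranges freely over a compact convex set $K$.

The expert is a policy $\pi_{\rm E}$ of the same form, with mean $h_{\rm E}$. We assume $\|a-h_{\rm E}(s)\|\le R$ for all $a\in K$ and all $s$, and put $L=R/\sigma\ge1$. The *disparity* of $h$ is $\|h-h_{\rm E}\|_\infty=\max_s\|h(s)-h_{\rm E}(s)\|$.

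The discounted state distribution is $d^h(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s)$, and the occupancy measure is $\rho^h=d^h\otimes\pi_h$. Those of the expert are $d_{\rm E}$ and $\rho_{\rm E}$. All these policies reach the same states. We discard the other states, so that $d^h>0$.

Throughout, $Z$ is a standard normal variable with density $\varphi$ and tail function $\bar\Phi$. Let $\kappa$ be the unique solution of
$$
\kappa=N\,\mathbb E(Z-\kappa)_+ . \tag{1}
$$
Evaluating both sides at $1$ and at $\sqrt{2\log H}$ shows that $1\le\kappa\le\sqrt{2\log H}$. For $\gamma=0.99$, $\kappa\approx1.72$.

**Generative adversarial imitation learning.** We work with population distributions and a fully trained discriminator.

**Definition 1 (Adversarial objective).** An *adversarial objective* is a function $F(\rho,\rho_{\rm E})$ that is convex in $\rho$ and minimized at $\rho=\rho_{\rm E}$. We require $(d,h)\mapsto F(d\otimes\pi_h,\rho_{\rm E})$ to be finite and locally Lipschitz for $d>0$. The function may depend on $\mathcal S,K,\gamma,\sigma$, but not on the transition kernel or the initial distribution.

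It is *monotone* if, for fixed $d$, replacing $h(s)$ by $h_{\rm E}(s)$ at one state never increases it.

The definition covers two families.

- The first consists of the discrepancies $\sup_r\{\mathbb E_{\rho_{\rm E}}r-\mathbb E_\rho r-\Omega(r)\}$, which are convex for any reward class and any regularizer $\Omega$. Examples are Jensen–Shannon, total variation, Wasserstein and kernel discrepancies.
- The second uses a nondecreasing reward $r(D)$ of the optimal discriminator $D=\rho_{\rm E}/(\rho_{\rm E}+\rho)$. Its policy gradient descends the $f$-divergence with $f'(w)=-r(1/(1+w))$. These objectives are monotone by Jensen's inequality.

The imitator minimizes $J(h)=F(\rho^h,\rho_{\rm E})$. Wherever $J$ is differentiable, set
$$
g_h(s)=\frac{\nabla_{h(s)}J(h)}{d^h(s)},\qquad \|g_h\|^2=\mathbb E_{s\sim d^h}\|g_h(s)\|^2 .
$$
Thus $-g_h(s)$ is the deterministic policy gradient at one sampled state (Silver et al. 2014), computed from the noise-averaged action value.

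### 3.2 Exploding Gradients for Every Objective

We need two notions of failure.

**Definition 2 (Trap and explosion ratio).** Let $\delta\ge1$. A *$\delta$-trap* is a local minimizer of $J$ with disparity at least $\delta\sigma$. The *progress* at $h$ and the *explosion ratio* are
$$
p(h)=\frac{J(h)-\min_{\|h'-h\|_\infty\le\sigma}J(h')}{\sigma\,\min_s d^h(s)},\qquad
\Gamma_\delta=\frac{\sup_h\|g_h\|}{\inf\{p(h):\|h-h_{\rm E}\|_\infty\ge\delta\sigma\}} .
$$
We put $\Gamma_\delta=\infty$ if the denominator vanishes.

The ratio refers to a single MDP and is unchanged by rescaling the reward. Dividing by $\min_s d^h(s)$ makes the progress larger, so rarely visited states do not count as a lack of progress.

If the reward is scaled to give unit progress, some gradient has size about $\Gamma_\delta$. If it is scaled to keep gradients below one, there is a bad policy from which gradient flow needs time at least about $\sigma\Gamma_\delta$ to move a distance $\sigma$.

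**Theorem 1.** *There is $L_0=L_0(\gamma)$ with the following property. Let $L\ge L_0$ and $L^{3/4}\le\delta\le L/10$, and let $F$ be any adversarial objective. Then there is a two-state MDP with $K=[-R,R]$, $h_{\rm E}=0$ and $d_{\rm E}=(\frac12,\frac12)$ in which either $J$ has a $\delta$-trap or*
$$
\Gamma_\delta\ge\exp\big(\lambda(L-8\delta)\big),\qquad \lambda=\tfrac1{12}\sqrt{\log H}.
$$
*If $F$ is monotone, the same holds with $\lambda=\kappa$.*

**Proof.** See Supplementary Material A.1.

The expert is realizable, and all MDPs in the proof have the same expert occupancy measure. Taking $\delta$ proportional to $L$ shows that the obstruction remains even if we only want to reduce the error to a small fixed fraction of $R$.

**Remark 1.** The theorem concerns learning from rewards on the imitator's own rollouts. Behavioral cloning avoids it by sampling the expert's states. Rewriting cloning as such a reward introduces the weights $d_{\rm E}/d^h$, which enter $\|g_h\|$.

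The proof separates this source of explosion from the main one. Suppose that none of the two-state MDPs has a $\delta$-trap or a ratio above $\exp(L^{4/3})$. Then the bound holds even with $\|g_h\|$ replaced by the smaller exact gradient $\|\nabla J(h)\|$.

Rewards used in practice fall on the first side of the alternative. For a nondecreasing reward $r(D)$, write $c(\ell)=r(\frac12)-r(\frac1{1+e^\ell})$ for the cost at log density ratio $\ell$.

**Proposition 1.** *Suppose that $|c|$ has at most polynomial growth and that $c(\ell)/\ell^\nu$ has a positive finite limit as $\ell\to+\infty$, for some $\nu\ge0$. Then there is $t_0=t_0(r,\gamma)$ such that for every $t\in[t_0,L-1]$ the following holds in a deterministic MDP with one decision state and one terminal state.*

*A method that moves by at most $\sigma$ per step in a descent direction, started at disparity at least $t\sigma$, never reaches disparity below $t\sigma$. From a uniform initialization on $[-R,R]$, it therefore fails with probability at least $1-t\sigma/R$.*

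**Proof.** See Supplementary Material A.2.

This covers seven of the eight rewards listed by Wang et al. (2024), also after clipping from above and with their imperfect discriminators. The eighth explodes like $e^{L^2}$. Details are in Supplementary Material C.

### 3.3 Removing Traps with Reward Modification

Clipping limits the reward where the expert is much more likely than the imitator. Proposition 1 shows that the traps come from the opposite tail. We now make that tail just steep enough.

Let $D(s)=d_{\rm E}(s)/(d_{\rm E}(s)+d^h(s))$ be the optimal discriminator that sees only states. Then
$$
\ell(s,a):=\operatorname{logit}D(s)-\operatorname{logit}D(s,a)=\log\frac{\pi_h(a|s)}{\pi_{\rm E}(a|s)} .
$$

**Definition 3 (Steep objective).** Put
$$
c_\star(\ell)=\int_0^{\max(\ell,0)}e^{\kappa\sqrt{2b}}\,db,\qquad f_\star(w)=\int_1^w c_\star(\log z)\,dz,
$$
and define
$$
F_\star(d\otimes\pi,\rho_{\rm E})=\sum_s d(s)\,D_{f_\star}\big(\pi(\cdot|s)\,\|\,\pi_{\rm E}(\cdot|s)\big).
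$$

This equals $D_{f_\star}(\rho\,\|\,d\otimes\pi_{\rm E})$, so it is convex in $\rho$ by joint convexity of $f$-divergences. It is a monotone adversarial objective.

Its reward is $-c_\star(\ell(s,a))$ plus a function of $s$, chosen so that the mean reward at $s$ is minus the divergence at $s$. The function $c_\star$ depends only on $\gamma$. It grows faster than every power of $\ell$ and more slowly than every positive power of $e^\ell$.

Let $V^h(s)$ be the discounted average of these divergences along a trajectory started at $s$, and let $W(h)=\max_sV^h(s)$. We use the normalized update
$$
h_{k+1}(s)=\operatorname{Proj}_K\Big(h_k(s)-\frac{\sigma^2\,g_{h_k}(s)}{C_0\,(1+W(h_k))}\Big)\quad\text{for all }s. \tag{2}
$$

**Theorem 2.** *There are constants $C_0$ and $C$, depending only on $H$ and at most polynomial in it, such that $F_\star$ has the following properties in every MDP.*

*(a) The expert is the only stationary point of $J$ on $K^{\mathcal S}$. In particular, there are no traps.*

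*(b) $\Gamma_\delta\le CL^3e^{\kappa L}$ for all $\delta\ge1$.*

*(c) For $\varepsilon\in(0,1)$ and any initialization, update (2) has disparity at most $\varepsilon\sigma$ for all $k\ge CL^2(L+\log(1/\varepsilon))$.*

**Proof.** See Supplementary Material B.1.

The bounds do not involve the number of states, the action dimension or a distribution mismatch coefficient. The dynamics may be discontinuous in the action, and the action value need not be concave.

Together, the two theorems determine the price of global convergence. Take $\delta=L^{3/4}$. Among objectives that have no $\delta$-trap in any MDP, let $\Gamma^*(L)$ be the infimum of the worst-case ratio $\sup_{\rm MDP}\Gamma_\delta$. Define $\Gamma^*_{\rm mon}(L)$ in the same way for monotone objectives.

**Corollary 1.** *For fixed $\gamma$ and $L\to\infty$,*
$$
\tfrac1{12}\sqrt{\log H}-o(1)\le\frac{\log\Gamma^*(L)}{L}\le\sqrt{2\log H}+o(1),
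\qquad
\frac{\log\Gamma^*_{\rm mon}(L)}{L}\to\kappa .
$$

**Proof.** Combine Theorem 1 with Theorem 2(a) and (b).

### 3.4 Relieving Exploding Gradients with Noise Annealing

Theorem 1 assumes that the noise stays small throughout training. It does not apply to a method that starts with large noise.

In stage $j=0,1,\dots$, give the policy the noise level $\tau_j=\max\{\sigma,2^{-j}R\}$. Add independent Gaussian noise of variance $\tau_j^2-\sigma^2$ to the recorded expert actions. Then run (2) with $\tau_j$ in place of $\sigma$. No new demonstrations are needed.

**Corollary 2.** *With a number of iterations per stage that is polynomial in $H$, this method reaches disparity $\varepsilon\sigma$ in every MDP after $C(1+\log(L/\varepsilon))$ iterations. At every iterate and state, $\tau_j\|g_h(s)\|\le C$. Here $C$ is at most polynomial in $H$.*

**Proof.** See Supplementary Material B.2.

## 4 Conclusion

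For nearly deterministic policies, an adversarial imitation objective can avoid bad local minima in all environments only by accepting an exponential range of gradients. We found the order of the exponent for all convex objectives and its exact value for monotone ones. Clipping the standard rewards does not remove their traps. A steep reward with normalized updates does, and annealing the noise removes the explosion as well.

These are worst-case results for population discriminators and freely parameterized means, and the convergence results use exact gradients. We do not claim that they explain any particular benchmark run. Two questions remain open: the exact exponent for non-monotone objectives, and whether a reward depending on $D(s,a)$ alone can be free of traps in every MDP.

## References

Arjovsky, M.; Bottou, L. 2017. Towards principled methods for training generative adversarial networks. *ICLR*.

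Bhandari, J.; Russo, D. 2019. Global optimality guarantees for policy gradient methods. arXiv:1906.01786.

Bolland, A.; Louppe, G.; Ernst, D. 2023. Policy gradient algorithms implicitly optimize by continuation. *TMLR*.

Cai, Q.; Hong, M.; Chen, Y.; Wang, Z. 2019. On the global convergence of imitation learning: A case for linear quadratic regulator. arXiv:1901.03674.

Chirra, S. R.; Teoh, J.; Paruchuri, P.; Varakantham, P. 2025. On discovering algorithms for adversarial imitation learning. arXiv:2510.00922.

Czarnecki, W. M.; et al. 2019. Distilling policy distillation. *AISTATS*.

Fu, J.; Luo, K.; Levine, S. 2018. Learning robust rewards with adversarial inverse reinforcement learning. *ICLR*.

Ghasemipour, S. K. S.; Zemel, R.; Gu, S. 2019. A divergence minimization perspective on imitation learning methods. *CoRL*.

Guan, Z.; Xu, T.; Liang, Y. 2021. When will generative adversarial imitation learning algorithms attain global convergence. *AISTATS*.

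Hazan, E.; Levy, K. Y.; Shalev-Shwartz, S. 2016. On graduated optimization for stochastic non-convex problems. *ICML*.

Ho, J.; Ermon, S. 2016. Generative adversarial imitation learning. *NeurIPS*.

Kakade, S.; Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

Kostrikov, I.; et al. 2019. Discriminator-actor-critic: Addressing sample inefficiency and reward bias in adversarial imitation learning. *ICLR*.

McCall, J. J. 1970. Economics of information and job search. *Quarterly Journal of Economics* 84.

Montenegro, A.; Mussi, M.; Metelli, A. M.; Papini, M. 2024. Learning optimal deterministic policies with stochastic policy gradients. *ICML*.

Orsini, M.; et al. 2021. What matters for adversarial imitation learning? *NeurIPS*.

Ross, S.; Gordon, G.; Bagnell, J. A. 2011. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.

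Silver, D.; et al. 2014. Deterministic policy gradient algorithms. *ICML*.

Tessler, C.; Tennenholtz, G.; Mannor, S. 2019. Distributional policy optimization: An alternative approach for continuous control. *NeurIPS*.

van Hasselt, H.; et al. 2016. Learning values across many orders of magnitude. *NeurIPS*.

Wang, W.; Zhu, Y.; Zhou, Y.; Shen, C.; Tang, J.; Xu, Z.; Peng, Y.; Zhang, Y. 2024. Exploring gradient explosion in generative adversarial imitation learning: A probabilistic perspective. *AAAI*. arXiv:2312.11214.

Zhang, J.; Koppel, A.; Bedi, A. S.; Szepesvári, C.; Wang, M. 2020. Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*.

Zhang, Y.; Cai, Q.; Yang, Z.; Wang, Z. 2020. Generative adversarial imitation learning with neural networks: Global optimality and convergence rate. arXiv:2003.03709.

Zhou, H.; Li, S.; Braverman, A.; Zhang, W. 2026. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.

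---

# Supplementary Material

In all proofs we rescale actions so that $\sigma=1$. This does not change $\Gamma_\delta$.

## A Analysis of Exploding Gradients and Traps

### A.1 Proof of Theorem 1

All $o(1)$ terms refer to $L\to\infty$ with $\gamma$ fixed, and are uniform in $F$ and $\delta$.

**Setting.** The states are $x$ and $y$. A policy is a point $h=(u,v)=(h(x),h(y))$ of $[-L,L]^2$. Call an MDP *admissible* if the expert $(0,0)$ has state distribution $(\frac12,\frac12)$. All admissible MDPs have the same $\rho_{\rm E}$. Define
$$
G(d,u,v)=F\big((d,1-d)\otimes\pi_h,\rho_{\rm E}\big)-F(\rho_{\rm E},\rho_{\rm E})\ge0 .
$$
This function is convex in $d\in(0,1)$. After subtracting a constant, $J(h)=G(d^h(x),h)$ and $J(0,0)=0$.

An MDP that starts at $x$ is specified by the probabilities $q_x(a)$ and $q_y(a)$ of switching state. Write $\bar q(u)=\mathbb E\,q(u+Z)$. The flow equation gives
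$$
d^h(x)=\frac{1+N\bar q_y(v)}{1+N\bar q_x(u)+N\bar q_y(v)}\ \ge\ \frac1H . \tag{3}
$$
Hence the MDP is admissible exactly when $N\bar q_x(0)=1+N\bar q_y(0)$.

We may assume that no admissible MDP has a $\delta$-trap, and that each has $\Gamma_\delta\le\bar\Gamma:=\exp(L^{4/3})$. Otherwise the theorem already holds. Write $\bar g(\mathcal M)$ and $\underline p(\mathcal M)$ for the numerator and denominator of $\Gamma_\delta$ in an MDP $\mathcal M$. Put $\eta=e^{-\delta^2/4}$, so that $\bar\Phi(\delta)\le\eta^2$ and $\eta<1/H$.

We use two facts repeatedly.

*Barrier fact.* Let $U\subset\{u\ge\delta\}$ be a closed rectangle. In every admissible MDP, $J$ attains its minimum over $U$ on the boundary of $U$ relative to $[-L,L]^2$. Any other minimizer would be a $\delta$-trap.

*Convexity fact.* Suppose that $\eta<d\le d'<1$ and $G(\eta,h)\le B\le G(d,h)$. Then
$$
G(d',h)-B\ \ge\ \frac{d'-\eta}{d-\eta}\big(G(d,h)-B\big)\ \ge\ \frac{d'}{d}\big(G(d,h)-B\big). \tag{4}
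$$

**Step 1: a family of MDPs with comparable scales.** For $t\in[\delta,2L/3]$, let $\mathcal M^x_t$ start at $x$ and have
$$
q_y=0,\qquad Nq_x(a)=\theta_1\mathbf 1\{a\le0\}+\theta_2+4\cdot\mathbf 1\{a\ge t+\delta\}.
$$
Choose $\theta_1,\theta_2$ to solve the linear equations $N\bar q_x(0)=1$ and $N\bar q_x(t)=\eta/(1-\eta)$. Since $\bar\Phi(\delta)\le\eta^2$, the solution has $\theta_1=2+o(1)$ and $\theta_2=(1+o(1))\eta$. So $q_x$ takes values in $[0,1]$, and the MDP is admissible.

The mass of $x$ in this MDP depends only on $u$. It equals $\frac12$ at $u=0$, equals $1-\eta$ at $u=t$, and is $\frac15+o(1)$ for $u\ge t+2\delta$.

Let $\mathcal M^y_t$ be the same MDP with the two states exchanged. Let $\mathcal M_0$ start at $x$ with $q_x\equiv1/N$ and $q_y=0$, so that its state distribution is always uniform.

Put $b_1=G(\frac12,\delta,0)$ and $b_2=G(\frac12,0,\delta)$. In $\mathcal M^x_t$ we have $J(0,\delta)=b_2$. Since $J\ge0$ and $J(0,0)=0$,
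$$
\underline p\le 2b_2,\qquad b_2\le L\bar g .
$$
Together with $\bar g\le\bar\Gamma\underline p$, this gives $\bar g\le2\bar\Gamma b_2$ and $\underline p\ge b_2/(L\bar\Gamma)$.

The same bounds hold in $\mathcal M_t^y$ with $b_1$ in place of $b_2$. Both sets of bounds hold in $\mathcal M_0$, so $\max(b_1,b_2)\le2L\bar\Gamma\min(b_1,b_2)$. Hence any two MDPs of this family satisfy
$$
\bar g(\mathcal M')\le4L^2\bar\Gamma^3\,\underline p(\mathcal M). \tag{5}
$$

**Step 2: a baseline.** Take $T=2L/3$ in the general case and $T=\delta$ in the monotone case. Let
$$
B_x=\max_{\delta\le t\le T}G(1-\eta,t,0),\qquad B_y=\max_{\delta\le t\le T}G(\eta,0,t).
$$
After renaming the states if necessary, $B_x\ge B_y$. Let $t_*$ attain $B_x$, and put $\mathcal M_*=\mathcal M^x_{t_*}$. Write $J_*$ for its loss, $d_*(u)$ for its mass of $x$, and $m=\underline p(\mathcal M_*)>0$. We will prove the bound on $\Gamma_\delta$ in $\mathcal M_*$.

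In $\mathcal M_t^x$ we have $|\partial_vJ|=d^h(y)|g_h(y)|\le\sqrt{d^h(y)}\,\bar g$ almost everywhere. Integrate in $v$, let $u\to t$, and apply (5). Doing the same in $\mathcal M_t^y$ gives, for all $u,v$ and all $t\in[\delta,T]$,
$$
|G(1-\eta,t,v)-G(1-\eta,t,0)|\le\zeta,\qquad |G(\eta,u,t)-G(\eta,0,t)|\le\zeta,
$$
where $\zeta=4L^3\bar\Gamma^3\sqrt\eta\,m$. Since $\sqrt\eta\le\exp(-L^{3/2}/8)$, we have $\zeta=o(1)\,m$.

Set $B=B_x+\zeta\ge0$. Then
$$
G(\eta,u,v)\le B\qquad\text{for all }u\text{ and all }v\in[\delta,T]. \tag{6}
$$
Also $J_*(t_*,v)\ge B-2\zeta$ for all $v$. By the barrier fact, $J_*\ge B-2\zeta$ on all of $\{u\ge t_*\}$.

Let $u\ge u_0:=T+2\delta$. Then $d_*(u)\in[\frac16,\frac14]$. By the definition of $m$, some policy within distance $1$ of $(u,v)$ has loss at most $J_*(u,v)-m/6$. That policy lies in $\{u\ge t_*\}$. Therefore
$$
G(d_*(u),u,v)=J_*(u,v)\ge B+m/7\qquad\text{for }u\ge u_0 . \tag{7}
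$$

**Step 3: amplification for general objectives.** Define $z$ by $N\bar\Phi(z)=1$, so that $0<z\le\sqrt{2\log H}$. For $0\le k\le k_*:=\lfloor(L-6\delta)/(3z)\rfloor$, consider the nonempty nested rectangles
$$
U_k=[u_0+kz,\,L]\times[\delta+kz,\,T-kz].
$$
We claim that
$$
G(\tfrac13,h)\ge B+\epsilon_k\quad\text{on }U_k,\qquad\text{where }\epsilon_k=\frac m7\Big(\frac H{18}\Big)^k .
$$
For $k=0$ this follows from (4), (6) and (7).

Assume the claim for some $k<k_*$. Consider the MDP that starts at $x$ and has
$$
\begin{aligned}
q_x(a)&=\tfrac{\theta}{N}\mathbf 1\{a\le0\}+\mathbf 1\{a\ge u_0+(k+1)z\},\\
q_y(a)&=\mathbf 1\{\delta/2\le a\le\delta+kz\}+\mathbf 1\{a\ge T-kz\}.
\end{aligned}
$$
A value $\theta=2+o(1)$ makes it admissible. Equation (3) gives three bounds.

- On the side $u=u_0+kz$ of $U_k$, we have $N\bar q_x=1+o(1)$, so $d^h(x)\ge\frac13$.
- On the two sides where $v$ is extreme, we have $\bar q_y\ge\frac12-o(1)$ and $\bar q_x\le1$, so again $d^h(x)\ge\frac13$.
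- On $U_{k+1}$, we have $\bar q_x\ge\frac12$ and $N\bar q_y\le2$, so $d^h(x)\le6/H$.

The first two bounds and (4) give $J\ge B+\epsilon_k$ on the relative boundary of $U_k$. By the barrier fact, this holds on all of $U_k$. The third bound and (4) now give
$$
G(d',h)\ge B+\frac{d'H}{6}\,\epsilon_k\qquad\text{for }h\in U_{k+1}\text{ and }6/H\le d'<1. \tag{8}
$$
Taking $d'=\frac13$ proves the claim.

Finally, apply (8) with $k=k_*-1$ and $d'=d_*(u)\ge\frac16$. It gives $J_*\ge\epsilon_{k_*}/2$ on $U_{k_*}$. For $H\ge100$ we have $\log(H/18)\ge0.37\log H$, so
$$
\frac{\log(H/18)}{3z}\ge\frac{\sqrt{\log H}}{12}=\lambda .
$$
Hence $\max J_*\ge m\exp\big(\lambda(L-6\delta)-O_\gamma(1)\big)$.

**Step 4: amplification for monotone objectives.** Now $T=\delta$ and $u_0=3\delta$. Monotonicity and (6) give $G(\eta,u,0)\le G(\eta,u,\delta)\le B$. So (4) applies on the line $v=0$. Write
$$
X(u,d)=G(d,u,0)-B,\qquad \Lambda(z)=\frac1{1+N\bar\Phi(z)} .
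$$
By (7) and (4), $X(3\delta,\frac14)\ge m/7$.

For $w\ge\delta$, consider the MDP that starts at $x$ and has
$$
q_y=0,\qquad q_x(a)=\tfrac\theta N\mathbf 1\{a\le0\}+\mathbf 1\{a\ge w\}.
$$
Some $\theta\in[0,2]$ makes it admissible. For $u\ge\delta$, its mass of $x$ lies between $\Lambda(w-u)/(1+\eta)$ and $\Lambda(w-u)$, and does not depend on $v$.

For $\delta\le t\le u\le L$, the barrier fact and monotonicity give
$$
J(u,0)\ge\min_vJ(t,v)=J(t,0).
$$
Apply (4) once at $t$ and once at $u$. Whenever $X(t,d_1)>0$, $\eta<d_1\le\Lambda(w-t)/(1+\eta)$ and $\Lambda(w-u)\le d_2<1$, we obtain
$$
X(u,d_2)\ge\frac{\Lambda(w-t)}{(1+\eta)\,d_1}\,X(t,d_1). \tag{9}
$$

We use (9) in two ways.

*Long steps.* Take $w=t+\delta$ and $u\ge t+2\delta$. Then $\Lambda(w-t)\to1$ and $\Lambda(w-u)\to1/H$. So $X(u,d_2)\ge X(t,d_1)$ for any fixed $d_1,d_2\in(1/H,1)$, provided $X(t,d_1)>0$.

*Short steps.* Take $u=t+1/L$, $w=u+\kappa$ and $d_1=d_2=\Lambda(\kappa)$. Equation (1) reads $\kappa=N(\varphi(\kappa)-\kappa\bar\Phi(\kappa))$, so
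$$
(\log\Lambda)'(\kappa)=\frac{N\varphi(\kappa)}{1+N\bar\Phi(\kappa)}=\kappa .
$$
The factor in (9) is therefore $\exp(\kappa/L-O_\gamma(L^{-2}))$. It exceeds one, which also verifies the condition on $d_1$.

Make one long step from $(3\delta,\frac14)$ to $(5\delta,\Lambda(\kappa))$. Then make $\lfloor L(L-7\delta)\rfloor$ short steps, followed by one long step to $(L,\frac16)$. Since $d_*(L)\ge\frac16$, (4) gives
$$
J_*(L,0)\ge m\exp\big(\kappa(L-7\delta)-O_\gamma(1)\big).
$$

**Step 5: conclusion.** We have $J_*(0,0)=0$ and $\|\nabla J_*(h)\|\le\|g_h\|$. Hence
$$
\bar g(\mathcal M_*)\ge\sup_h\|\nabla J_*(h)\|\ge\frac{\max J_*}{2L}.
$$
In both cases the right side is at least $m\exp(\lambda(L-8\delta))$ for large $L$, because $\delta\ge L^{3/4}$. This proves the theorem and the last assertion of Remark 1. ∎

### A.2 Proof of Proposition 1

The episode starts at the decision state $x$, where the expert's mean action is $0$. It moves to the absorbing state $y$ exactly when $|a|\le1$ or $|a|\ge t+2$. At $y$, every policy records the same dummy action.

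Let $u$ be the imitator's mean action, and let $\bar q(u)$ be its probability of leaving $x$. The mass of $x$ is $d(u)=1/(1+N\bar q(u))\in[1/H,1)$. Put
$$
\ell_x=\log\frac{d(u)}{d(0)},\qquad \ell_y=\log\frac{1-d(u)}{1-d(0)},\qquad Y=c(\ell_x+u^2/2+uZ).
$$
Differentiating the $f$-divergence gives
$$
J'(u)=d(u)\,\mathbb E[ZY]+d'(u)\big(\mathbb EY-c(\ell_y)\big). \tag{10}
$$

Let $u\in[t,t+1]$ and $t\to\infty$. First,
$$
\bar q(u)\le\bar\Phi(1)+o(1)<\Pr(|Z|\le1)\le\bar q(0).
$$
So $\ell_y<0$ and $c(\ell_y)\le0$.

Second, $\bar q'(u)=\varphi(t+2-u)+o(1)\ge\varphi(2)/2$. So $d'(u)\le-N\varphi(2)/(2H^2)$.

Third, let $c_\infty=\lim c(\ell)/\ell^\nu$. We claim that $Y/(u^2/2)^\nu\to c_\infty$ in $L^2$. Note that $|\ell_x|\le\log H$. On $\{|Z|\le u/4\}$ the ratio is uniformly bounded and converges pointwise. The complement contributes $o(1)$, by the Gaussian tail bound and the polynomial growth of $c$.

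Dividing (10) by $(u^2/2)^\nu$, the first term tends to zero and the second stays below a negative constant. Hence $J'<0$ on $[t,t+1]$ for all $t\ge t_0$.

From a point of $[t,t+1]$, a descent step cannot decrease $u$. From a point above $t+1$, a step of length at most one cannot land below $t$. The same holds for negative $u$ by symmetry. A uniform initialization has $|u|\ge t$ with probability $1-t/L$. ∎

## B Analysis of the Steep Objective

In this section $C$ denotes constants that depend only on $H$ and are at most polynomial in it. Recall that $\kappa\ge1$ and $e^{\kappa^2/2}\le H$.

### B.1 Proof of Theorem 2

The $f_\star$-divergence between $\mathcal N(e,I)$ and $\mathcal N(0,I)$ depends only on $t=\|e\|$. Call it
$$
\psi(t)=\mathbb E f_\star\big(\exp(tZ-t^2/2)\big).
$$

**Lemma 1.** *For $t>0$:*

*(i) $t^2/4\le\psi(t)\le Hte^{\kappa t}$.*

*(ii) $t\psi'(t)\ge(1+\kappa t)\psi(t)$.*

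*(iii) For $0<s\le t+1$, each of $\psi'(s)$, $\psi'(s)/s$ and $|\psi''(s)|$ is at most $C(1+\psi(t))$.*

**Proof.** Differentiate, shift $Z$ by $t$, and integrate by parts. This gives
$$
\psi'(t)=\mathbb E\big[Z\,c_\star(t^2/2+tZ)\big]=t\,\mathbb E\,c_\star'(t^2/2+tZ)=te^{\kappa t}A(t),
$$
where
$$
A(t)=\mathbb E\Big[e^{\kappa(\sqrt{t^2+2tZ}-t)}\,\mathbf 1\{Z>-t/2\}\Big].
$$
On $\{Z>-t/2\}$ we have $\sqrt{t^2+2tZ}\le t+Z$. The derivative of the square root in $t$ is therefore at least one. So $A$ is nondecreasing and
$$
\tfrac12=\Pr(Z>0)\le A(t)\le\mathbb Ee^{\kappa Z}\le H .
$$

Let $E(t)=t^2e^{\kappa t}/(1+\kappa t)$. Then $E'(t)=te^{\kappa t}\big(1+(1+\kappa t)^{-2}\big)$, which lies between $te^{\kappa t}$ and $2te^{\kappa t}$. Integrating $\psi'$ gives
$$
E(t)/4\le\psi(t)\le A(t)E(t).
$$
Since $t^2\le E(t)\le te^{\kappa t}$, this proves (i). Since $t\psi'(t)=(1+\kappa t)A(t)E(t)$, it also proves (ii).

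For (iii), differentiate $\psi'(s)=\int_0^\infty c_\star'(b)\,\varphi(b/s-s/2)\,db$. We get
$$
|\psi''(s)|=\big|\mathbb E[(Z^2+sZ)\,c_\star'(s^2/2+sZ)]\big|\le(1+s)e^{\kappa s}\,\mathbb E[(1+Z^2)e^{\kappa Z}].
$$
The last expectation is $(2+\kappa^2)e^{\kappa^2/2}\le C$. So all three quantities in (iii) are at most $C(1+t)e^{\kappa t}$. This is at most $C$ when $t\le1$. When $t\ge1$ it is at most $C\psi(t)$, because $\psi\ge E/4$. ∎

Now fix $h$. Write $e_s=h(s)-h_{\rm E}(s)$, $V=V^h$, $W=\max_sV(s)$ and $g=g_h$. With $\xi\sim\mathcal N(0,I)$, define
$$
Q_s(e)=\psi(\|e\|)+N\,\mathbb E\big[V(s')\,\big|\,s,\ a=h_{\rm E}(s)+e+\xi\big].
$$
The Bellman equation is $HV(s)=Q_s(e_s)$, and $J(h)$ is the mean of $V$ under the initial distribution. Subtracting the Bellman equations of two policies gives the performance difference identity (Kakade and Langford 2002):
$$
J(h')-J(h)=\sum_s d^{h'}(s)\big(Q_s(e'_s)-Q_s(e_s)\big). \tag{11}
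$$
In particular, $g(s)=\nabla Q_s(e_s)$. The Bellman equation and Lemma 1(i) also give
$$
\|e_s\|^2\le4\psi(\|e_s\|)\le4HW,\qquad W\le\max_s\psi(\|e_s\|). \tag{12}
$$

The next lemma says that at states of nearly maximal cost, moving toward the expert is a descent direction, whatever the dynamics.

**Lemma 2.** *Let $\Delta_s=H(W-V(s))$. For every state,*
$$
\langle e_s,g(s)\rangle\ge W-(1+\kappa\|e_s\|)\,\Delta_s .
$$

**Proof.** Let $t=\|e_s\|$, and define the function of $\xi$
$$
Y=W-\sum_{s'}P(s'\,|\,s,h(s)+\xi)\,V(s')\in[0,W].
$$
Since $H=N+1$, the Bellman equation becomes
$$
\psi(t)+\Delta_s=W+N\,\mathbb EY\ \ge\ W. \tag{13}
$$
If $t=0$, this is the claim.

Otherwise put $Z=\langle\xi,e_s\rangle/t$. Differentiating the Gaussian density gives
$$
\langle e_s,g(s)\rangle=t\psi'(t)-tN\,\mathbb E[ZY].
$$
By $0\le Y\le W$, (1) and (13),
$$
N\,\mathbb E[ZY]\le\kappa N\,\mathbb EY+NW\,\mathbb E(Z-\kappa)_+=\kappa(N\,\mathbb EY+W)=\kappa\big(\psi(t)+\Delta_s\big).
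$$
Lemma 1(ii) now yields $\langle e_s,g(s)\rangle\ge\psi(t)-\kappa t\Delta_s$. Finally, $\psi(t)\ge W-\Delta_s$ by (13). ∎

**Part (a).** If $h\ne h_{\rm E}$, then $W>0$. At a state with $V(s)=W$, Lemma 2 gives $\langle e_s,g(s)\rangle\ge W>0$. The direction $-e_s$ is feasible and $d^h(s)>0$, so $h$ is not stationary.

**Part (c).** The second term of $Q_s$ is the Gaussian convolution of a function with values in $[0,NW]$. Its gradient and Hessian therefore have norm at most $2NW$.

By Lemma 1(iii), we can choose $C_0\ge1$ so that $\beta=C_0(1+W)$ bounds both $\|g(s)\|$ and the Lipschitz constant of $\nabla Q_s$ on the unit ball around $e_s$.

Let $e_s'$ be the error after update (2). The step has length at most one. It minimizes $\langle g(s),\omega\rangle+\beta\|\omega\|^2/2$ over feasible displacements $\omega$. Comparing with $\omega=-\alpha e_s$ gives, for every $\alpha\in[0,1]$,
$$
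Q_s(e_s')-Q_s(e_s)\le-\alpha\langle e_s,g(s)\rangle+\tfrac12\alpha^2\beta\|e_s\|^2 . \tag{14}
$$

By (12) and $\|e_s\|\le L$, we have $\beta\|e_s\|^2\le C_0(4H+L^2)W$. Take
$$
\alpha=\frac1{C_0(4H+L^2)},
$$
which also satisfies $\alpha(1+\kappa L)\le1$. Lemma 2 and (14) give
$$
Q_s(e_s')\le Q_s(e_s)-\tfrac12\alpha W+\Delta_s=HW-\tfrac12\alpha W. \tag{15}
$$

Taking $\alpha=0$ in (14) shows that $Q_s(e'_s)\le HV(s)$ at all states. So the Bellman operator of the new policy $h'$ maps $V$ to a function at most $V$. Iterating this monotone operator gives $V^{h'}(s)\le Q_s(e_s')/H$. Hence
$$
W(h')\le\Big(1-\frac{\alpha}{2H}\Big)W(h). \tag{16}
$$
Initially $W\le HLe^{\kappa L}$. By (12), the disparity is at most $2\sqrt{HW}$. This proves (c).

**Part (b).** At every policy and state,
$$
\|g(s)\|\le\beta\le C_0(1+HLe^{\kappa L}).
$$
Now let $h$ have disparity at least one, so that $W\ge1/(4H)$ by (12). Form $h'$ by applying the update only at one state $s$ with $V(s)=W$. By (11) and (15),
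$$
J(h)-J(h')\ge\tfrac12\alpha W\,d^{h'}(s).
$$
The first hitting time $\tau$ of $s$ has the same law under $h$ and $h'$. Both $d^h(s)$ and $d^{h'}(s)$ lie between $\mathbb E\gamma^\tau/H$ and $\mathbb E\gamma^\tau$. So $d^{h'}(s)\ge d^h(s)/H$, and
$$
p(h)\ge\frac{\alpha}{8H^2}\ge\frac1{CL^2}.
$$
Dividing the gradient bound by this proves (b). ∎

### B.2 Proof of Corollary 2

The objective $F_\star$ depends on the expert only through its action distribution at each state. After noise is added in stage $j$, that distribution is $\mathcal N(h_{\rm E}(s),\tau_j^2I)$. So the stage is an instance of Section B.1 with noise level $\tau_j$. Measure actions in units of $\tau_j$.

Suppose that the stage starts at disparity at most one, as stage $0$ does. Then $W\le\psi(1)\le C$ at the start, and $W$ does not increase. By (12), every iterate of the stage has disparity at most $L_1:=2\sqrt{H\psi(1)}\le C$.

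The proof of (16) uses $L$ only as a bound on the current disparity, and the update does not depend on $L$. So (16) holds with $L_1$ in place of $L$. After $C$ iterations we have $W\le1/(16H)$, and the disparity is at most $\frac12$. Since $\tau_{j+1}\ge\tau_j/2$, the next stage again starts at disparity at most one in its own units.

After $\lceil\log_2L\rceil$ stages the noise level is $\sigma$. A further $C(1+\log(1/\varepsilon))$ iterations give disparity $\varepsilon\sigma$. Throughout, $\tau_j\|g_h(s)\|\le C_0(1+\psi(1))\le C$ in the original units. ∎

## C Representative Reward Functions

The table lists the eight rewards of Wang et al. (2024) and the exponent $\nu$ of Proposition 1.

| Reward | Cost $c(\ell)$ as $\ell\to+\infty$ | Consequence |
|---|---|---|
| $-\log(1-D)$, $D$, $e^D$, $D^2$, $\sqrt D$ | positive finite limit, $\nu=0$ | traps |
| $\log D-\log(1-D)$, $\log D$ | $\sim\ell$, $\nu=1$ | traps |
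| $-1/D$ | $e^\ell-1$ | $\Gamma_1$ at least of order $e^{L^2}$ |

In the last row the objective is half the $\chi^2$-divergence. In the MDP $\mathcal M_0$ of Section A.1 it equals $\frac14(e^{u^2}+e^{v^2})-\frac12$, which gives the stated ratio.

Capping a reward at any level above its infimum leaves $\nu$ unchanged. This is the cap that CREDO is designed to enforce; we do not analyze its implementation by discarding expert samples. The imperfect discriminators of Wang et al. shift the logit by a constant, which also leaves $\nu$ unchanged. The bounded increasing reward of Chirra et al. (2025) has $\nu=0$.

## D Related Works

**Instability and reward design.** Arjovsky and Bottou (2017) showed that particular GAN losses have vanishing or unstable gradients when the two distributions are singular. Kostrikov et al. (2019) described how rewards bias an imitator toward or against termination. Orsini et al. (2021) compared rewards empirically, and Chirra et al. (2025) searched for better ones. The question and the small-variance model studied here come from Wang et al. (2024), although we do not use their theorems. These works study specific objectives, whereas Theorem 1 covers all convex ones.

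**Global convergence.** GAIL is known to converge globally for linear quadratic regulators (Cai et al. 2019) and for rich classes of stochastic policies (Y. Zhang et al. 2020; Guan et al. 2021). Zhou et al. (2026) obtain fast statistical rates using KL-regularized policy learning. For restricted policy classes, guarantees assume a well-behaved one-step improvement problem (Bhandari and Russo 2019) or gradient domination (Montenegro et al. 2024). Theorem 2 obtains global convergence from the design of the reward instead.

Tessler et al. (2019) showed that Gaussian policies can be trapped by an unfavorable task reward. In our lower bound the learner designs the reward and may adapt it to both occupancy measures.

**Ideas we build on.** Averaging an action loss over the imitator's own states is the objective of Ross et al. (2011) and of on-policy distillation (Czarnecki et al. 2019). Normalizing by the scale of the values is in the spirit of van Hasselt et al. (2016). Equation (1) is the reservation wage equation of McCall (1970) for Gaussian offers. Noise annealing is a form of graduated optimization (Hazan et al. 2016), which Bolland et al. (2023) connected to policy gradients. To our knowledge, the lower bound for all convex objectives, the cost $c_\star$ with its guarantee under arbitrary dynamics, and the exponent $\kappa$ are new.
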